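# Convex Blind Spatial Signature Estimation via Gaussian Pulse Power Loading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Artificial variation of the user powers lets a $K$-sensor base station estimate spatial signatures from $P$ covariance matrices. We ask how the powers should vary if the estimate is to come from a convex program that knows neither the number of users nor their individual powers. We let all users sample one periodic Gaussian pulse, each at its own unknown offset. Assume $P\ge3$, exact covariances, and known noise power. For any given signature matrix and almost all pulse widths and offsets, we prove that the program is exact if and only if every group of users whose signatures span $r$ dimensions has fewer than $rP/2$ members. For signatures of full Kruskal rank, this means fewer than $KP/2$ users. With $KP/2$ or more users, every continuous, piecewise analytic, one-parameter family of power profiles fails in almost all scenarios. In the range where exactness is proved, a subspace method also recovers the noise power, and the stochastic Cramér–Rao bound is finite once the signature phases are fixed.**

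***Index Terms*—Blind spatial signature estimation, convex identifiability, matrix moment problem, power loading, theta functions.**

## I. INTRODUCTION

UPLINK beamforming requires the spatial signatures of the users, and learning them from training symbols costs rate. Rong, Vorobyov, Gershman, and Sidiropoulos [1] proposed that the users vary their powers over $P$ subblocks instead. The subblock covariances then follow a parallel factor (PARAFAC) model. With $K$ sensors, Kruskal's condition [2] guarantees the identification of at most $K-1+P/2$ users, and the model is fitted by nonconvex iterations. The loading is artificial, however, so its shape is free. It is natural to ask whether some shape makes the problem convex, and for how many users.

One line of earlier work relaxes Kruskal's condition and supplies algebraic algorithms [3], [4]. With unstructured unknown powers, $M$ users contribute $M(2K+P-2)$ real unknowns to $PK^2$ equations. Generic identifiability therefore cannot extend beyond $PK^2/(2K+P-2)$ users.

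Another approach gives one factor a Vandermonde structure. Shift-invariance methods then recover $K\lfloor P/2\rfloor$ generic components [5]. Like those of [2]–[4], this guarantee does not exclude explanations of the data by a larger number of users.

Positivity can exclude such explanations. If the powers are trigonometric polynomials of degree below $P/2$, the covariances determine a positive semidefinite block Toeplitz matrix. Matrix versions of the Carathéodory–Fejér–Pisarenko decomposition then apply [6]–[8]. This route stops at $K\lfloor(P-1)/2\rfloor$ users. With three or four subblocks, it serves no more users than there are sensors. For a single sensor, the question is one of neighborliness [9]; scalar moment problems on elliptic curves are studied in [10].

In this paper, we show that a sampled periodic Gaussian pulse raises the convex limit to $\lceil KP/2\rceil-1$ users. This holds for $P\ge3$, signatures of full Kruskal rank, and almost all pulse widths and offsets. We also give a necessary and sufficient condition for an arbitrary signature matrix, and we show that no continuous, piecewise analytic, one-parameter family has a higher generic limit. The resulting numbers of users for $K=10$ are as follows.

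| Guarantee | Excludes explanations with more users | $P=3$ | $P=4$ | $P=10$ |
|---|---|---|---|---|
| Kruskal's condition [1] | no | 10 | 11 | 14 |
| Vandermonde factor [5] | no | 10 | 20 | 50 |
| Block Toeplitz | yes | 10 | 10 | 40 |
| Gaussian pulse | yes | 14 | 19 | 49 |

Several ingredients are classical. Lemma 1 is a product formula for theta functions [11], related for $P=3$ to the Hermitian determinantal representations of [12]. Lemma 2 is an elementary form of the continuous global generation principle of [13]. Arbitrary signature matrices are handled with a matroid theorem from [14].

Sections II and III describe the model and the loading. Section IV contains the identifiability results. Sections V and VI treat estimators and the Cramér–Rao bound (CRB), and Section VII concludes.

## II. DATA MODEL

Consider $M$ uncorrelated narrowband users with nonzero signatures $\mathbf a_m\in\mathbb C^K$ that stay constant over $P$ subblocks of $N_s$ snapshots each. Write $\mathbf A=[\mathbf a_1,\dots,\mathbf a_M]$, and let $\mathbf A_S$ contain the columns indexed by a set $S$. The Kruskal rank $k_{\mathbf A}$ is the largest $k$ such that any $k$ columns are independent.

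Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *loading family* consists of $P$ continuous positive functions $\nu_1,\dots,\nu_P$ on $\mathbb T$. User $m$ picks an offset $\tau_m\in\mathbb T$ and transmits with power $\nu_p(\tau_m)$ in subblock $p$. The offsets are assumed distinct; for example, they may be drawn independently and uniformly. With spatially white noise of power $\sigma^2$, the covariance matrices are

$$\mathbf R(p)=\sum_{m=1}^M\nu_p(\tau_m)\,\mathbf a_m\mathbf a_m^H+\sigma^2\mathbf I,\qquad p=1,\dots,P.\tag{1}$$

The base station knows the family, but not $M$, $\mathbf A$, or the offsets.

We represent a scenario by the matrix-valued measure $\mathbf X_0=\sum_m\mathbf a_m\mathbf a_m^H\delta_{\tau_m}$. It determines $M$, the offsets, and each signature up to a phase. It solves the convex feasibility problem

$$\int_{\mathbb T}\nu_p(\tau)\,d\mathbf X(\tau)=\mathbf R(p)-\sigma^2\mathbf I\quad(p=1,\dots,P),\qquad\mathbf X\succeq0,\tag{2}$$

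where $\mathbf X$ ranges over finite measures with positive semidefinite $K\times K$ values.

## III. GAUSSIAN PULSE MODEL

For a width parameter $w>0$, *Gaussian pulse loading* is defined by

$$\nu_p(\tau)=g(\tau-2\pi p/P),\qquad g(\tau)=\sum_{h\in\mathbb Z}e^{-2wh^2+jh\tau}.\tag{3}$$

By Poisson summation, $g$ is a periodized Gaussian of variance $4w$, so it is positive.

The power variation can be made arbitrarily small at any width. Replace $\nu_p$ by $(1-\varepsilon)\bar\nu+\varepsilon\nu_p$, where $\bar\nu$ is the mean of the $P$ functions and $0<\varepsilon\le1$. The covariances undergo the same invertible linear map, which the receiver can undo. It therefore suffices to study (3).

Let $\mathbf e_n$ be the standard basis vectors of $\mathbb C^P$, with indices taken modulo $P$. Define the entire function

$$\boldsymbol\theta(z)=\sum_{n\in\mathbb Z}e^{-wn^2+jnz}\,\mathbf e_n.\tag{4}$$

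Put $\boldsymbol\Omega\mathbf e_n=e^{2\pi jn/P}\mathbf e_n$ and $\mathbf J\mathbf e_{n+1}=\mathbf e_n$. Direct substitution gives

$$\boldsymbol\theta(z+2\pi/P)=\boldsymbol\Omega\,\boldsymbol\theta(z),\qquad\boldsymbol\theta(z+2jw)=e^{w-jz}\,\mathbf J\,\boldsymbol\theta(z).\tag{5}$$

The equation $2\phi=\tau_m$ has two solutions in $\mathbb T$. List these solutions for all users as $\phi_1,\dots,\phi_{2M}$, and let $m(l)$ be the user to which $\phi_l$ belongs. Let $\mathbf W(z)$ be the $KP\times2M$ matrix with columns

$$\boldsymbol\theta(z+\phi_l)\otimes\mathbf a_{m(l)},\qquad l=1,\dots,2M.\tag{6}$$

For real $\eta$, define the known $P\times P$ matrices

$$\mathbf C_h(\eta)=2\sum_{q\in\mathbb Z}e^{-2wq^2-2q\eta}\,\mathbf e_{q+h}\mathbf e_{q-h}^T,\qquad\mathbf B_p(\eta)=\frac1P\sum_{h=1}^Pe^{2\pi jhp/P}\,\mathbf C_h(\eta).\tag{7}$$

Note that $\mathbf C_0(\eta)$ is diagonal and positive definite.

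*Lemma 1:* Under (3), for all real $\eta$ and all $\tau\in\mathbb T$,

$$\sum_{2\phi=\tau}\boldsymbol\theta(\phi+j\eta)\,\boldsymbol\theta^H(\phi+j\eta)=\sum_{p=1}^P\nu_p(\tau)\,\mathbf B_p(\eta).\tag{8}$$

Consequently,

$$\mathbf T(\eta)\triangleq\sum_{p=1}^P\mathbf B_p(\eta)\otimes\mathbf R(p)=\mathbf W(j\eta)\mathbf W^H(j\eta)+\sigma^2\,\mathbf C_0(\eta)\otimes\mathbf I.\tag{9}$$

*Proof:* Each outer product in (8) equals

$$\sum_{n,n'}e^{-w(n^2+n'^2)-(n+n')\eta}\,e^{j(n-n')\phi}\,\mathbf e_n\mathbf e_{n'}^T.$$

The two values of $\phi$ differ by $\pi$, so the terms with odd $n-n'$ cancel. In the other terms, put $n=q+h$ and $n'=q-h$. The left side of (8) becomes $\sum_he^{-2wh^2+jh\tau}\mathbf C_h$. Since $\mathbf C_h$ has period $P$ in $h$, Fourier inversion gives $\mathbf C_h=\sum_pe^{-2\pi jhp/P}\mathbf B_p$, and (8) follows. Inserting (1) and using $\sum_p\mathbf B_p=\mathbf C_0$ gives (9). ■

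Thus, the same $P$ covariances yield a different subspace model for each $\eta$. The noise subspace of one model may be only one-dimensional, but the subspaces for several values of $\eta$ can be combined.

## IV. CONVEX IDENTIFIABILITY

*Definition:* A scenario is *convexly identifiable* if $\mathbf X_0$ is the only solution of (2).

Below, "almost all" refers to Lebesgue measure.

*Theorem 1:* Consider the loading (3) with $P\ge3$, and fix any $\mathbf A$ with nonzero columns.

- Suppose that

$$|S|<\frac P2\,\operatorname{rank}\mathbf A_S\quad\text{for every nonempty }S\subseteq\{1,\dots,M\}.\tag{10}$$

  Then, for every $w$ outside a bounded countable set depending on $\mathbf A$ and $P$, the scenario is convexly identifiable for almost all offsets.

- If (10) fails, then, for every $w$ and almost all offsets, the scenario is not convexly identifiable.

Condition (10) holds whenever $M<k_{\mathbf A}P/2$. If $k_{\mathbf A}=\min(K,M)$, it is equivalent to

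$$M<KP/2.\tag{11}$$

The width need not be matched to the channel. If $\mathbf A$ is random, independent of the uniform offsets, and satisfies (10) almost surely, then Fubini's theorem shows that almost every fixed $w$ succeeds with probability one.

The proof uses three further lemmas. Call a scenario *regular* if $2M<KP$ and $\mathbf W(z)$ has full column rank for every $z\in\mathbb C$. For $k=0,\dots,K$, put $\eta_k=2wk/(K+1)$, and let $\boldsymbol\Pi_k$ be the orthogonal projector onto the null space of $\mathbf W^H(j\eta_k)$. Define the $K\times K$ null spectrum

$$\mathbf Y(\tau)=\sum_{k=0}^K\sum_{2\phi=\tau}\big(\boldsymbol\theta(\phi+j\eta_k)\otimes\mathbf I\big)^H\boldsymbol\Pi_k\big(\boldsymbol\theta(\phi+j\eta_k)\otimes\mathbf I\big)\succeq0.\tag{12}$$

*Lemma 2:* In a regular scenario, a nonzero $\mathbf b$ satisfies $\mathbf Y(\tau)\mathbf b=\mathbf 0$ if and only if, for some $m$, $\tau=\tau_m$ and $\mathbf b$ is a multiple of $\mathbf a_m$.

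*Proof:* Sufficiency follows from (6). Conversely, let $\mathbf Y(\tau)\mathbf b=\mathbf 0$ and $2\phi=\tau$. The matrix

$$[\,\mathbf W(z),\ \boldsymbol\theta(z+\phi)\otimes\mathbf b\,]\tag{13}$$

then has dependent columns at $z=j\eta_0,\dots,j\eta_K$. By (5), its rank is unchanged when $z$ is shifted by $2\pi/P$ or $2jw$. Hence, any minor $f$ of order $2M+1$ has at least $(K+1)P^2$ distinct zeros modulo the lattice generated by $2\pi$ and $2jwP$.

On the other hand, (5) gives

$$f(z+2\pi)=f(z),\qquad f(z+2jwP)=\kappa\,e^{-j(2M+1)Pz}f(z)$$

for a constant $\kappa\ne0$. If $f\not\equiv0$, the argument principle shows that $f$ has exactly $(2M+1)P\le KP^2$ zeros in a period cell. Therefore, all these minors vanish identically, and

$$\boldsymbol\theta(z+\phi)\otimes\mathbf b=\mathbf W(z)\,\mathbf c(z),\qquad z\in\mathbb C.\tag{14}$$

By regularity and Cramer's rule, $\mathbf c$ is unique and entire. Applying (5) to (14) yields

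$$c_l(z+2\pi)=c_l(z),\qquad c_l(z+2jw)=e^{j(\phi_l-\phi)}c_l(z).\tag{15}$$

Since $\phi_l-\phi$ is real, $|c_l|$ is doubly periodic. By Liouville's theorem, $c_l$ is constant, and by (15) it is zero unless $\phi_l=\phi$. The $\phi_l$ are distinct and $\mathbf b\neq\mathbf 0$, so exactly one term remains in (14). This gives the claim. ■

*Lemma 3:* Let $P\ge3$ and let (10) hold. For every $w$ outside a bounded countable set, the scenario is regular for almost all offsets.

The proof is given in the Appendix.

The next lemma applies to general loading families. Let $\mathcal V_r$ be the real span of all products of $r$ of the functions $\nu_p$, with repetition allowed, and let $\mathcal V_0$ consist of the constants.

*Lemma 4:* Let the $\nu_p$ be real analytic. For almost all offsets, convex identifiability implies

$$2|S|<\dim\mathcal V_r,\qquad r=\operatorname{rank}\mathbf A_S,\tag{16}$$

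for every nonempty $S$.

*Proof:* A second solution for the users in $S$, taken within the span of their signatures, gives a second solution of (2) when the other users are added back. We may therefore assume that $S$ contains all users and that $K=r$.

Put $\psi(\tau)=\prod_m\sin^2((\tau-\tau_m)/2)$. Consider the convex cone of tuples

$$\Big(\int\nu_1\,d\mathbf X,\ \dots,\ \int\nu_P\,d\mathbf X,\ \int\psi\operatorname{tr}d\mathbf X-u\Big),\qquad\mathbf X\succeq0,\ u\ge0.$$

It is closed, because the first entry bounds the mass of $\mathbf X$, and sequences of bounded mass have weakly convergent subsequences. By identifiability, it does not contain the noise-free covariances followed by any $\epsilon>0$.

Separate this point from the cone. We obtain $\mu\ge0$ and a function $\mathbf Z(\tau)=\sum_p\nu_p(\tau)\mathbf Z_p$, with Hermitian $\mathbf Z_p$, such that

$$\mathbf Z(\tau)\succeq\mu\,\psi(\tau)\mathbf I,\qquad\sum_m\mathbf a_m^H\mathbf Z(\tau_m)\mathbf a_m<\mu\epsilon.\tag{17}$$

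These inequalities force $\mu>0$, so we scale to $\mu=1$.

Let $D=\det\mathbf Z\in\mathcal V_r$ and $E=\operatorname{tr}\operatorname{adj}\mathbf Z\in\mathcal V_{r-1}$. Both are nonnegative, and $D\not\equiv0$. Writing them in terms of the eigenvalues of $\mathbf Z$ gives

$$D\le\lambda_{\min}(\mathbf Z)\,E\le rD.\tag{18}$$

Hence, $\psi E\le rD$. The map $E\mapsto\|\psi E\|_\infty$ is a norm on the finite-dimensional space $\mathcal V_{r-1}$, so $\|E\|_\infty\le C\|D\|_\infty$ with $C$ independent of $\epsilon$. By (17) and (18),

$$D(\tau_m)\le C\epsilon\,\|D\|_\infty/\|\mathbf a_m\|^2.$$

As $\epsilon\to0$, a subsequence of $D/\|D\|_\infty$ converges to a nonzero, nonnegative member of $\mathcal V_r$ that vanishes at every $\tau_m$. Its derivative vanishes at these points as well.

Finally, in any space of analytic functions of dimension at least two, some Wronskian of two members is nonzero outside a finite set. Requiring a double zero at almost any point thus lowers the dimension by two. In dimension one, it lowers the dimension to zero. By induction and Fubini's theorem, for almost all offsets the function just constructed can exist only if (16) holds. ■

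*Proof of Theorem 1:* Suppose that (10) holds. By Lemma 3, it suffices to treat a regular scenario. Let $\mathbf X$ solve (2). Equations (8), (9), and (12) give

$$\int\operatorname{tr}\big(\mathbf Y(\tau)\,d\mathbf X(\tau)\big)=\sum_k\operatorname{tr}\big(\boldsymbol\Pi_k\mathbf W(j\eta_k)\mathbf W^H(j\eta_k)\big)=0.$$

By Lemma 2, $\mathbf X=\sum_m\lambda_m\mathbf a_m\mathbf a_m^H\delta_{\tau_m}$ for some $\lambda_m\ge0$. Using (8) again,

$$\mathbf W(0)\operatorname{diag}(\lambda_{m(l)}-1)\,\mathbf W^H(0)=\mathbf 0.\tag{19}$$

Full column rank gives $\lambda_m=1$ for all $m$.

For the converse, (3) implies $\nu_p(\tau+4jwP)=e^{2wP^2-jP\tau}\nu_p(\tau)$. Every $f\in\mathcal V_r$ is therefore entire and $2\pi$-periodic, and satisfies

$$f(\tau+4jwP)=e^{2rwP^2-jrP\tau}f(\tau).$$

Its Fourier coefficients obey $f_{h+rP}=e^{-4wPh-2rwP^2}f_h$, so $\dim\mathcal V_r\le rP$. Thus, (16) implies (10). ■

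We now compare (3) with other loading families.

*Theorem 2:* The following limits hold.

- For any piecewise real analytic loading family and $M\ge KP/2$, convex identifiability fails for almost all $(\mathbf A,\tau_1,\dots,\tau_M)$.
- If the $\nu_p$ are trigonometric polynomials of degree below $P/2$ and $M>K\lfloor(P-1)/2\rfloor$, it fails for every $\mathbf A$ and almost all offsets.

*Proof:* Outside a null set, we can fix the phases by making the first entry of each signature positive. This leaves $2KM\ge PK^2$ real parameters, which (1) maps to $PK^2$ real coordinates. On each product of analytic pieces, the Jacobian has constant rank outside a closed null set.

If this rank is below $2KM$, the constant rank theorem gives a continuum of scenarios with the same covariances. Otherwise, the rank equals $PK^2$, and the right side of (2) is interior to the cone of attainable data. It remains attainable after we subtract the data of the measure $\epsilon\mathbf I\,d\tau$ for a small $\epsilon>0$. Adding that measure back produces a solution that is not purely atomic.

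For the second statement, put $L=\lfloor(P-1)/2\rfloor$. Then $\dim\mathcal V_r\le2rL+1$, and Lemma 4 requires $M\le KL$. ■

The second statement covers every pulse whose harmonics all lie below the Nyquist frequency of the $P$ samples. The additional users in Theorem 1 are therefore gained through aliasing.

Theorem 2 counts the offsets among the unknowns. Suppose instead that the base station assigns a positive $P\times M$ power matrix $\mathbf P$. Then (2) becomes the semidefinite program

$$\sum_{m=1}^M[\mathbf P]_{p,m}\mathbf X_m=\mathbf R(p)-\sigma^2\mathbf I\quad(p=1,\dots,P),\qquad\mathbf X_m\succeq0.\tag{20}$$

*Theorem 3:* Let $K\ge2$, $k_{\mathbf P}=P$, and $M>P+(K-2)\lceil P/2\rceil$. Then (20) has more than one solution for all $\mathbf A$ in a nonempty open set.

*Proof:* Any $P+1$ columns of $\mathbf P$ satisfy a linear relation whose coefficients are all nonzero and take both signs. The signs split these columns into two classes, as in Radon's theorem. A linear functional that is nonnegative on all columns and zero on one class must be zero on both classes. It therefore vanishes identically.

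The smaller class has at most $\lceil P/2\rceil$ members. Remove such a class $K-2$ times, each time working with unused columns. At least $P+1$ columns remain, and they supply two more classes. We obtain disjoint classes $S_1,\dots,S_K$. For $m\in S_k$, let $\mathbf a_m$ be the $k$th unit vector of $\mathbb C^K$, and choose the other signatures arbitrarily.

Suppose that the resulting data are not interior to the cone of data attainable in (20). A supporting hyperplane gives Hermitian $\mathbf Z_p$, not all zero, such that

$$\mathbf Z^{(m)}=\sum_p[\mathbf P]_{p,m}\mathbf Z_p\succeq0,\qquad\mathbf a_m^H\mathbf Z^{(m)}\mathbf a_m=0.$$

The $k$th diagonal entry of $\mathbf Z^{(m)}$ is a nonnegative linear functional of the columns that vanishes on $S_k$, so it is zero. Hence, every $\mathbf Z^{(m)}$ is zero, and so is every $\mathbf Z_p$, a contradiction.

The data are thus interior, and they stay interior for nearby $\mathbf A$. Subtracting and adding back the data of $\mathbf X_m=\epsilon\mathbf I$ gives a solution of (20) in which every $\mathbf X_m$ has rank $K\geq2$. ■

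For even $P$, the condition of Theorem 3 reads $M>KP/2$. The functions (3) are analytic and linearly independent, so almost all offsets give $k_{\mathbf P}=\min(P,M)$. For even $P\ge4$ and $K\geq 2$, the best assigned matrix of full Kruskal rank therefore makes (20) exact for almost all channels up to either $KP/2-1$ or $KP/2$ users. In this case, coordination gains at most one user.

## V. ESTIMATORS

Let $\hat{\mathbf R}(p)$ be the sample covariance matrix of subblock $p$.

### A. Convex Estimator

For known $\sigma^2$, minimize

$$\sum_p\Big\|\hat{\mathbf R}(p)-\sigma^2\mathbf I-\int\nu_p\,d\mathbf X\Big\|_F^2\quad\text{over }\mathbf X\succeq0.\tag{21}$$

If $\hat{\mathbf R}(p)\to\mathbf R(p)$, the minimizers have bounded mass, and each weak limit solves (2). In a convexly identifiable scenario, they therefore converge weakly to $\mathbf X_0$.

### B. Subspace Estimator

Lemma 2 gives a procedure that needs neither $\sigma^2$ nor an initial guess. It combines Pisarenko's noise estimate [6] with a rank reduction search of the type used in [15].

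- **Step 1:** Form $\hat{\mathbf T}(\eta_k)$, $k=0,\dots,K$, by using $\hat{\mathbf R}(p)$ in the definition (9).
- **Step 2:** Let $\hat\sigma^2$ be the smallest generalized eigenvalue of the pair $(\hat{\mathbf T}(0),\ \mathbf C_0(0)\otimes\mathbf I)$. Subtract $\hat\sigma^2\mathbf C_0(\eta_k)\otimes\mathbf I$ from each $\hat{\mathbf T}(\eta_k)$.
- **Step 3:** Estimate $M$ as half the numerical rank of the resulting matrices, and estimate $\boldsymbol\Pi_k$ from their $KP-2M$ minor eigenvectors.
- **Step 4:** Form (12). Take the $M$ deepest minima of its smallest eigenvalue as the offsets, and the corresponding eigenvectors as the signature directions.
- **Step 5:** Obtain the values $\|\mathbf a_m\|^2$ from (1) by linear least squares.

With exact covariances, the procedure is exact in every regular scenario. Steps 2 and 3 are justified by (9) and $2M<KP$, Step 4 by Lemma 2, and Step 5 by the independence used in (19). In particular, $\sigma^2$ is recovered even when $M\ge K$. The eigendecompositions cost $\mathcal O(K^4P^3)$ operations and are followed by a one-dimensional search.

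## VI. CRAMÉR–RAO BOUND

The modified CRB of [1] treats the waveforms as known. Here, let the waveforms and noise be unknown, circular Gaussian, and independent over time, with $\sigma^2>0$. The parameters are the offsets, the real and imaginary parts of $\mathbf A$, and $\sigma^2$. The Fisher information matrix (FIM) has entries [16]

$$[\mathrm{FIM}]_{k,l}=N_s\sum_p\operatorname{tr}\big(\mathbf R^{-1}(p)\,\partial_k\mathbf R(p)\,\mathbf R^{-1}(p)\,\partial_l\mathbf R(p)\big).\tag{22}$$

*Theorem 4:* In a regular scenario, the null space of (22) consists exactly of the phase rotations of the $M$ signatures. Hence, the CRB is finite once these phases are fixed.

*Proof:* A direction, denoted by dots, lies in the null space if and only if $\dot{\mathbf R}(p)=\mathbf 0$ for all $p$. Phase rotations have this property. For any such direction, (9) gives, at every $z=j\eta$,

$$\dot{\mathbf W}\mathbf W^H+\mathbf W\dot{\mathbf W}^H+\dot{(\sigma^2)}\,\mathbf C_0\otimes\mathbf I=\mathbf 0.\tag{23}$$

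Let $\boldsymbol\Pi\ne\mathbf 0$ be the orthogonal projector onto the null space of $\mathbf W^H$. Multiplying (23) by $\boldsymbol\Pi$ on both sides shows that the derivative of $\sigma^2$ is zero. Multiplying on the left only then gives $\boldsymbol\Pi\dot{\mathbf W}=\mathbf 0$.

By analytic continuation of minors, the $l$th column of $\dot{\mathbf W}(z)$ lies in the range of $\mathbf W(z)$ for all complex $z$. With $m=m(l)$,

$$\dot\phi_l\,\boldsymbol\theta'(z+\phi_l)\otimes\mathbf a_m+\boldsymbol\theta(z+\phi_l)\otimes\dot{\mathbf a}_m=\mathbf W(z)\,\mathbf c(z),$$

where $\mathbf c$ is entire and $2\pi$-periodic. By (5) and its derivative, the entries $c_i$ with $i\ne l$ satisfy (15) with $\phi=\phi_l$, so they vanish. The remaining entry satisfies

$$c_l(z+2jw)=c_l(z)-j\dot\phi_l.$$

Its derivative is doubly periodic and hence constant. The period $2\pi$ then makes $c_l$ constant. Thus, $\dot\phi_l=0$ and $\dot{\mathbf a}_m=\gamma_m\mathbf a_m$ for a scalar $\gamma_m$. Equation (23) and full column rank give $\operatorname{Re}\gamma_m=0$. ■

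## VII. CONCLUSIONS

For $P\ge3$ and almost all widths and offsets, Gaussian pulse loading makes a scenario convexly identifiable exactly when (10) holds. Its generic limit of $\lceil KP/2\rceil-1$ users is the largest possible among continuous, piecewise analytic, one-parameter families.

The results concern identifiability and consistency, and no simulations are reported. We have not bounded the size of the CRB, which may be large near the limit or for weak loading. A finite-sample analysis, such as that of [17] for multi-environment source separation, remains to be done. It is also open whether exceptional widths actually exist, and what the exact limit is for assigned power matrices.

## APPENDIX
## PROOF OF LEMMA 3

We first construct complex offsets for which $\mathbf W(z)$ always has full column rank. Analyticity then transfers this property to almost all real offsets.

We use the following case of the theorem of van den Heuvel and Thomassé [14]. Let $b$ and $d$ be positive integers with $b|S|\le d\operatorname{rank}\mathbf A_S$ for all $S$. Then each column of $\mathbf A$ can be assigned $b$ cyclically consecutive elements of $\mathbb Z/d\mathbb Z$ so that the columns assigned to any one element are linearly independent.

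Choose

$$\frac db=\max_{S\ne\emptyset}\frac{|S|}{\operatorname{rank}\mathbf A_S}<\frac P2.$$

Let $n_m$ be the first element assigned to column $m$, and put $x_m=Pn_m/d$. A closed arc of length 2 in $\mathbb R/P\mathbb Z$ contains at most $\lfloor2d/P\rfloor+1\le b$ consecutive multiples of $P/d$. The columns whose $x_m$ lie in such an arc share an assigned element, so they are independent.

Since $P\ge3$, any three consecutive integers are distinct modulo $P$. Grouping by the residue of $n$, we conclude that for every real $\zeta$, the vectors

$$\mathbf e_n\otimes\mathbf a_m,\qquad1\le m\le M,\quad n\in\mathbb Z,\quad|n-x_m-\zeta|\le1,\tag{24}$$

are linearly independent.

In (6), give user $m$ the two complex values $\phi=-2jwx_m$ and $\phi=-2jwx_m+\pi$. We claim that for all sufficiently large $w$, $\mathbf W(z)$ has full column rank for every $z$.

Suppose not. Then the rank drops along a sequence $w\to\infty$ at points $z=\xi-2jw\zeta$ with $\xi,\zeta$ real. By (5), we may take $\zeta\in[0,1]$ and assume $\zeta\to\zeta_*$. The sum and the difference of the two columns of user $m$ are nonzero multiples of

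$$\sum_ne^{-w(n-x_m-\zeta)^2}e^{jn\xi}\,\mathbf e_n\otimes\mathbf a_m,\tag{25}$$

where $n$ runs over the even and the odd integers, respectively.

Divide each vector (25) by the largest modulus among its coefficients. This maximum occurs at an index with $|n-x_m-\zeta|\le1$. The total contribution of the indices with $|n-x_m-\zeta_*|>1$ therefore tends to zero. Along a subsequence, each normalized vector converges to a nontrivial combination of the vectors (24) for $\zeta_*$. Different users and different parities use disjoint sets of these vectors. The $2M$ limits are thus independent, which contradicts the rank drop and proves the claim.

Now let $w$ be complex with $\operatorname{Re}w>0$, and let the offset vector $\boldsymbol\tau$ range over $\mathbb C^M$. Use $\tau_m/2$ and $\tau_m/2+\pi$ in (6). Equations (4) and (5) remain valid, so the rank of $\mathbf W(z)$ depends on $z$ only through its class in the torus $\mathbb C/(2\pi\mathbb Z+2jw\mathbb Z)$.

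These compact tori form a complex manifold whose projection to the parameters $(w,\boldsymbol\tau)$ is proper and holomorphic. The points at which the rank drops form a closed analytic subset. Remmert's theorem [18] states that a proper holomorphic map sends closed analytic sets to closed analytic sets. Hence, the set $\mathcal B$ of parameters for which the rank drops at some $z$ is analytic.

By the claim, some $(w_*,\boldsymbol\tau_*)$ lies outside $\mathcal B$. The values of $w$ with $(w,\boldsymbol\tau_*)\in\mathcal B$ then form a discrete subset of the half-plane. Consequently, only countably many real $w>0$ satisfy $\{w\}\times\mathbb C^M\subseteq\mathcal B$. By the claim, these values are also bounded.

For every other $w>0$, the bad offsets form a proper analytic subset of $\mathbb C^M$. Locally, this subset lies in the zero set of a nonzero holomorphic function, so it meets $\mathbb R^M$ in a null set. Finally, (10) implies $2M<KP$. The scenario is therefore regular for almost all real offsets. ■
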